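# Pooled Learned Sort: Sorting Real Keys with Many Duplicates in $\mathcal{O}(n)$ Expected Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A Learned Sort sends keys to buckets using a model trained on the input. Existing guarantees depend on how the keys are spread over the real line, and the bounded-density assumption behind PCF Learned Sort excludes duplicates. We ask whether duplicates can replace such assumptions. We propose Pooled Learned Sort, which stably sorts any $n$ reals with $K$ distinct values in expected time $\mathcal{O}(n+K^{C})$, where $C$ is an absolute constant. The time is therefore linear for up to $n^{1/C}$ values, wherever they lie. The algorithm applies only exact arithmetic, comparisons, and an $\mathcal{O}(\log n)$-bit bin index to real numbers. The best published bound we know for these operations is $\mathcal{O}(n\log K)$. We also determine the optimal dependence on the number of bins. Finally, if only the sorted values are required and an error probability of $1/n$ is allowed, the same expected time is achieved with no bins at all.

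## 1 Introduction

Sorting can be faster than comparisons allow when the value of a key indicates its position. Learned Sort exploits this by fitting a model to the cumulative distribution function (CDF) of the input and using the predictions as bucket numbers (Kristo et al., 2020). Sato and Matsui (2025) analyzed a version whose model is a Piecewise Constant Function (PCF) on equal-width bins. Its expected complexity is $\mathcal{O}(n\log\log n)$ for independent keys whose density is bounded above and below.

Duplicates are prominent in that study, although the density assumption rules them out. In eleven of its sixteen real datasets, the number of distinct values is below 3.2% of the number of keys. Its adversarial experiment breaks the assumption by injecting duplicates. This suggests a question: *is having few distinct values enough for a fast Learned Sort, with no assumption on where the values lie?*

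For the PCF, it is not. Take $n/K$ copies of each of $2n,(2n)^2,\dots,(2n)^K$. With at most $n$ equal-width bins between the minimum and the maximum, all values except the largest fall in the first bin. The same happens at every level of recursion, and falling back to a comparison sort costs $\Omega(n\log K)$. Ordinary hashing is unavailable, because the algorithm has no access to the bits of a real key.

We propose Pooled Learned Sort, which answers the question positively. Its expected complexity is $\mathcal{O}(n+K^C)$ on every input, and its worst-case complexity is $\mathcal{O}(n\log K)$. For $K=n^{1/C}$, this improves the expected time from $\mathcal{O}(n\log n)$ to $\mathcal{O}(n)$. Neither $K$ nor the values are known in advance.

Our model is evaluated on weighted sums of the features $1/(z-x_i)$ of many keys. From one such real number, it recovers the total weight carried by each distinct value. The main technical step is to do this while reading only a constant factor more bits than the length of the answer, however the magnitudes of the values differ.

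Section 2 covers earlier work. Section 3 presents the algorithm and the theorems, with the longer proofs deferred to Appendix A. Section 4 discusses the scope of the results, and Section 5 concludes. The study is theoretical and includes no experiments.

## 2 Related Work

Our question comes from learned algorithms (Section 2.1). The bounds to compare against come from comparison sorts (Section 2.2) and non-comparison sorts (Section 2.3). Our tools come from sketching and lattice reduction (Section 2.4).

### 2.1 Algorithms with Machine Learning

Sato and Matsui (2025) and Zeighami and Shahabi (2024) proved $\mathcal{O}(n\log\log n)$ expected bounds for Learned Sort under distributional assumptions. We adopt the former's use of a standard sort as a safeguard. Kristo et al. (2021) redesigned Learned Sort for inputs with many duplicates and demonstrated the improvement experimentally.

### 2.2 Comparison Sorts

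Sorting $n$ keys with $K$ distinct values takes $\Theta(n\log K)$ comparisons in the worst case (Munro and Spira, 1976). The method of Ben-Or (1983) extends the lower bound to error-free algorithms that also use arithmetic. We apply that method in Theorem 3.7.

### 2.3 Non-Comparison Sorts

Bucket sort has linear expected complexity for a bounded density on a bounded interval (Devroye and Klincsek, 1981). For arbitrary reals, Han (2020) obtained $\mathcal{O}(n\sqrt{\log n})$ by taking floors of unbounded size. With that operation, few distinct values are easy to handle, since one can scale by the smallest gap seen so far, round, and hash. Our floors return only $\mathcal{O}(\log n)$ bits, so neither approach applies. Packing many small numbers into one long number is a classical technique (Kirkpatrick and Reisch, 1984), which we also use.

### 2.4 Sketches and Lattice Reduction

A sum of one generic analytic feature determines a multiset over a countable alphabet (Amir et al., 2023). Haböck (2022) uses sums of reciprocals to verify claimed multiplicities. Our Lemma 3.3 is an instance of the same observation, but we must also invert the sum quickly. We recover positions by peeling isolated items, as in invertible Bloom lookup tables (Goodrich and Mitzenmacher, 2011). Theorem 3.8 uses the standard polynomial test for multiset equality (see Blum and Kannan, 1995).

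Our decoder builds on LLL reduction (Lenstra et al., 1982), nearest-plane rounding (Babai, 1986), and integer relation finding (Håstad et al., 1989). Its closest precedent is the decomposition of Frank and Tardos (1987), which also handles magnitudes of unbounded ratio. To recover $k$ coefficients below $N$, a direct use of that decomposition may read $k$ integers of about $k\log N$ bits each. Linear-time sorting requires $\mathcal{O}(k\log N)$ bits in total, and Lemma 3.4 achieves this.

## 3 Methods

Section 3.1 fixes the machine model. Section 3.2 reduces sorting to labeling keys from a known dictionary. Section 3.3 gives the labeling method and the resulting theorems.

### 3.1 Notation and Setup

The input is $\mathbf{x}\in\mathbb{R}^n$, and $K$ is its number of distinct values. If all keys are equal, we put $K=2$. Logarithms are binary unless indicated, and $\|\cdot\|$ is the Euclidean norm. Expectations refer to the algorithm's random choices, except in Corollary 3.9, where the input is also random.

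We use the real RAM (see Erickson et al., 2020). Real registers support exact $+,-,\times,\div$ and comparisons at unit cost. Word registers have $\mathcal{O}(\log n)$ bits and support the usual integer operations, addressing, random bits, and conversion to reals. We add one instruction, the **bin operation**, which returns $\lfloor y\rfloor$ as a word for a real $y\in[0,\beta)$. Here $2\le\beta\le n$ is an integer. PCF Learned Sort uses this operation with about $n^{3/4}$ bins.

For a power of two $M=n^{\mathcal{O}(1)}$, an **$M$-step** is either an ordinary instruction or the computation of $\lfloor y\rfloor$ for $y\in[0,M)$. Extracting base-$\beta$ digits simulates an $M$-step in $\mathcal{O}(1+\log M/\log\beta)$ time. Comparisons alone simulate it in $\mathcal{O}(\log M)$ time.

If $0\le y<M^s$, we can **read** the $s$ base-$M$ digits of $\lfloor y\rfloor$ in $\mathcal{O}(s)$ $M$-steps. We divide by $M^s$, and then repeatedly multiply by $M$ and remove the integer part. Every longer floor below is charged in this way.

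### 3.2 Sorting Framework

**Algorithm description.** We maintain a sorted *dictionary* of the values seen so far, with a list of input positions for each. The input is processed in chunks. A chunk is *clean* if all its keys are already in the dictionary. A *labeling method* $\mathcal{M}$ takes a clean chunk and finds the dictionary entry of each key. The integer constant $\alpha\ge1$ will be chosen later.

**Algorithm 1.**

1. Put $x_1$ in the dictionary.
2. While unread keys remain, do the following.
   - Let $k$ be the dictionary size and $m=(2k)^\alpha$. Take the next $m$ keys, or all remaining keys if there are fewer.
   - Alternate single instructions of the two processes below until one succeeds. For a chunk shorter than $m$, run only (b).
     - (a) Run $\mathcal{M}$, then check that each key equals the entry assigned to it.
     - (b) Sort the chunk by stable MergeSort.
   - Append the positions to their lists. If (b) was used, merge any new values into the dictionary.
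3. Concatenate the lists in dictionary order.

Process (a) has its own workspace. It is abandoned if the check fails or if it attempts an illegal operation, such as division by zero or an out-of-range access. Thus $\mathcal{M}$ may behave arbitrarily on a chunk that is not clean.

**Worst-case complexity.**

**Lemma 3.1.** *For any $\mathcal{M}$, Algorithm 1 sorts stably in worst-case time $\mathcal{O}(n\log K)$.*

*Proof.* Labels are used only after verification, and positions enter each list in increasing order. Process (b) bounds the cost of a chunk of length $m'\le m$ by $\mathcal{O}(m'\log(2k)+k)$. We have $k\le K$, and $k\le m'$ except possibly in the last chunk. ∎

**Expected complexity.**

**Lemma 3.2.** *Suppose that $\mathcal{M}$ correctly labels every clean chunk of length $m=(2k)^\alpha$ in expected time $\mathcal{O}(\kappa m)$, where $\kappa\ge1$. Then Algorithm 1 has expected complexity $\mathcal{O}(\kappa n+K^{\alpha+2})$.*

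*Proof.* The chunk boundaries do not depend on the random choices. The full clean chunks cost $\mathcal{O}(\kappa n)$ in expectation. Every other chunk either adds a value or is the last one. There are at most $K+1$ of these, and each costs $\mathcal{O}((2K)^\alpha\log K)$. ∎

### 3.3 Pooled Learned Sort

Let $p_1,\dots,p_k$ be the dictionary values. For a real $z>\max_j p_j$, define
$$\varphi(x)=\frac1{z-x},\qquad \mathbf v=(\varphi(p_1),\dots,\varphi(p_k)).$$
If the keys of a clean chunk receive integer weights $\omega_i$, then
$$\sum_i\omega_i\varphi(x_i)=\mathbf v\cdot\mathbf W,\qquad\text{where } W_j=\sum_{i:\,x_i=p_j}\omega_i. \tag{1}$$
The left side can be computed without knowing any labels. We want to recover $\mathbf W$ from it.

Call $\mathbf v$ **$N$-free** if $\mathbf v\cdot\mathbf w\ne0$ for all $\mathbf w\in\mathbb Z^k$ with $0<\|\mathbf w\|\le N^2$. This property is preserved by permuting or deleting coordinates.

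**Lemma 3.3.** *Let $N\ge3$ be an integer, and let $z=1+\max_jp_j+\zeta$ with $\zeta$ uniform in $\{0,\dots,N^{4k}-1\}$. Then $\mathbf v$ is $N$-free with probability at least $1/2$.*

*Proof.* For $\mathbf w\ne\mathbf 0$, the function $\sum_jw_j/(z-p_j)$ has a pole. Its numerator is therefore a nonzero polynomial of degree less than $k$. At most $(2N^2+1)^k\le N^{3k}$ vectors $\mathbf w$ matter, so the failure probability is at most $k/N^k\le1/2$. ∎

The next lemma provides the trained model.

**Lemma 3.4.** *Let $N\ge2^{8k^2}$ be a power of $M$, and let $\mathbf v\in\mathbb R^k$. There is a deterministic training procedure that uses no bin operations, takes $(\log N)^{\mathcal{O}(1)}$ time, and either reports failure or returns a decoder. It does not fail if $\mathbf v$ is $N$-free.*

*Given $\mathbf v\cdot\mathbf W$ for any $\mathbf W\in\mathbb Z_{\ge0}^k$ with $\|\mathbf W\|<N$, a returned decoder outputs the base-$M$ digits of all entries of $\mathbf W$ in $\mathcal{O}(k^2+k\log_MN)$ $M$-steps.*

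Training finds a basis of $\mathbb Z^k$ in which the coordinates of $\mathbf W$ can be obtained one at a time by rounding. A coordinate is expensive when its Gram–Schmidt vector is short. The Gram–Schmidt lengths multiply to $1$, and we keep each of them at most $N^2$, which bounds the total expense. The full proof is in Appendix A.1.

**Lemma 3.5.** *There is an absolute integer constant $C_0\ge1$ with the following property. Given $k$ distinct reals and $m\ge\max(k,2)$ keys, each equal to one of them, the keys can be labeled without error in*
$$\mathcal{O}\big(m+(k\log m)^{C_0}\big)$$
*expected $M$-steps, where $M$ is the least power of two above $2m^2$.*

We choose the weights in (1) so that the digits of $W_j$ form a hash table of the positions holding $p_j$. All tables have the same size, so a size suited to the frequent values would be wasteful for the rare ones. We therefore remove the rare values first and shrink the dictionary as the tables grow. Appendix A.2 shows how to do this without revisiting every key in each round.

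*Pooled Learned Sort* is Algorithm 1 with this labeling method and $\alpha=2C_0$.

**Theorem 3.6.** *There is an absolute constant $C$ such that Pooled Learned Sort stably sorts every $\mathbf x\in\mathbb R^n$ in worst-case time $\mathcal{O}(n\log K)$ and expected time*
$$\mathcal{O}\!\left(n\Big(1+\frac{\log K}{\log\beta}\Big)+K^C\right).$$
*In particular, the expected time is $\mathcal{O}(n)$ if $\beta=n^{\Omega(1)}$ and $K\le n^{1/C}$.*

*Proof.* For $m=(2k)^\alpha$, we have $\log m\le\alpha k$, and hence $(k\log m)^{C_0}=\mathcal{O}(m)$. Also, $\log M=\mathcal{O}(\log K)$. By Lemma 3.5, the hypothesis of Lemma 3.2 holds with $\kappa=1+\log K/\log\beta$. Take $C=\alpha+2$, and use Lemma 3.1 for the worst case. ∎

For $K\le n^{1/C}$, this expected time is optimal for every $\beta$.

**Theorem 3.7.** *Let $2\le K\le n$. Consider a randomized algorithm that outputs the sorted values of every real input without error. Its expected time on some array in $\{1,\dots,K\}^n$ is $\Omega(n(1+\log K/\log\beta))$.*

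The proof is a routine application of Ben-Or's method and appears in Appendix A.3.

**Sorting without bins.** Taking $\beta=2$ in Theorem 3.7 gives an $\Omega(n\log K)$ bound for error-free algorithms on the plain real RAM. A small error probability removes this barrier, provided that the original positions are not required.

**Theorem 3.8.** *On the real RAM with no bin operation, the sorted sequence of values of any $\mathbf x\in\mathbb R^n$ can be computed in expected time $\mathcal{O}(n+K^{\mathcal{O}(1)})$, with error probability at most $1/n$. The worst-case time is $\mathcal{O}(n\log K)$.*

*Proof.* Run Algorithm 1 with counters in place of position lists, and change process (a) as follows. Let $M=2$, and let $N$ be the least power of two above $\max(m,2^{8k^2})$. Draw $z$ as in Lemma 3.3 and train, repeating until training succeeds. Decode $\sum_i\varphi(x_i)$ to obtain proposed multiplicities $W_j$. Accept them if they sum to $m$ and
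$$\prod_{i\in\text{chunk}}(\theta-x_i)=\prod_j(\theta-p_j)^{W_j},$$
where $\theta$ is a fresh uniform word from a range of size at least $n^2$.

On a clean chunk, this process returns the true multiplicities in expected time $\mathcal{O}(m+(k\log m)^{\mathcal{O}(1)})$. This is $\mathcal{O}(m)$ for a large enough constant $\alpha$.

If the proposed multiset is wrong, the two sides are distinct polynomials in $\theta$ of degree $m$. It is then accepted with probability at most $m/n^2$. Summing over the chunks bounds the error probability by $1/n$.

The time bound of Lemma 3.1 always holds, and the analysis of Lemma 3.2 applies up to the first error. Runs with an error add only $\mathcal{O}(\log K)$ to the expected time. ∎

**Injected duplicates.** Theorem 3.6 also covers the kind of attack tested by Sato and Matsui (2025), with polynomially many injected values in place of one.

**Corollary 3.9.** *Let $\mathcal D$ be an interval of length $L$, and let $f\le\sigma_2$ be a density on it. Draw a fixed number of keys independently from $f$. An adversary sees them and extends the array to length $n$, using at most $K_0$ distinct values from $\mathcal D$. If $\beta=n^{\Omega(1)}$, the array can be sorted in expected time $\mathcal{O}(n+K_0^C)$, with a constant depending on $\sigma_2L$.*

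*Proof.* Assume $x_{\min}<x_{\max}$. Distribute the keys into $n+1$ bins of width $(x_{\max}-x_{\min})/n\le L/n$, and apply Pooled Learned Sort to each. If bin $i$ holds $r_i$ random keys and $k_i$ distinct injected values, the conditional expected cost is $\mathcal{O}(n+\sum_i r_i^C+\sum_i k_i^C)$. The last sum is at most $K_0^C$.

Cut $\mathcal D$ into $n$ fixed cells of length $L/n$. The bins that start in one cell are disjoint, and their keys lie in that cell or the next. Hence $\sum_i r_i^C$ is at most a sum of $n$ terms $Z^C$, where each $Z$ is binomial with mean at most $2\sigma_2L$. Each term has bounded expectation. ∎

## 4 Discussion

**Comparison with PCF Learned Sort.** Both algorithms turn reals into addresses only through comparisons and short bin indices. PCF Learned Sort needs an assumption on the locations of the keys and permits all of them to be distinct. Pooled Learned Sort needs repetition and permits arbitrary locations. Corollary 3.9 shows that the two kinds of structure can be exploited together.

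**Limitations.** The algorithm relies on exact unit-cost arithmetic with very long numbers, and $C$ inherits the large exponent of lattice reduction. We have not optimized $C$, and our results do not explain measured running times on benchmarks. For keys stored in machine words, ordinary hashing is the appropriate way to group duplicates.

**Open questions.** We do not know whether linear time is possible for $K=n^{1-\varepsilon}$. Our training handles $K\times K$ matrices, so reaching that range requires another idea. It is also open whether Theorem 3.6 can be derandomized.

## 5 Conclusion

We showed that repetition alone gives a Learned Sort linear expected complexity, for up to $n^{1/C}$ arbitrary real values. The model decodes sums of many keys, and its dependence on the number of bins is optimal in this range. When only the values are needed and a small error probability is acceptable, arithmetic and comparisons suffice.

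## A Proofs

Appendix A.1 constructs the decoder, Appendix A.2 constructs the labeling method, and Appendix A.3 proves the lower bound.

### A.1 Proof of Lemma 3.4

We use the following properties of LLL reduction (Lenstra et al., 1982). Given a basis of an integer lattice of rank $j$, one can compute in polynomial time a *reduced* basis such that:

- **(L1)** every basis vector has length at most $2^{(j-1)/2}$ times the length of the last Gram–Schmidt vector;
- **(L2)** if the lattice contains $j$ independent vectors of length at most $R$, then every basis vector has length at most $2^{(j-1)/2}R$.

We first construct a basis suited to $\mathbf v$.

**Lemma A.1.** *Let $N\ge2^{8k^2}$ be an integer and $\mathbf v\in\mathbb R^k$. In $(\log N)^{\mathcal{O}(1)}$ time, without bin operations, one can either report failure or find a basis $\mathbf b_1,\dots,\mathbf b_k$ of $\mathbb Z^k$ such that for every $j$:*

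1. *$\|\mathbf b_j\|\le N^2$;*
2. *the orthogonal projection $\mathbf u_j$ of $\mathbf v$ onto $V_j=\operatorname{span}(\mathbf b_1,\dots,\mathbf b_j)$ is nonzero;*
3. *every real combination $\mathbf w=\sum_{i\le j}c_i\mathbf b_i$ with $\mathbf v\cdot\mathbf w=0$ satisfies $|c_j|\le\|\mathbf w\|/(4N)$.*

*Failure does not occur if $\mathbf v$ is $N$-free.*

*Proof.* Put $\Gamma=2^{4k}\ge8k\,2^{k/2}$ and $R_j=\Gamma^{k-j+1}N$. For $0\le j\le k$,
$$\Gamma N\le R_j\le2^{4k(k+1)}N\le N^2.$$
We construct lattices $\mathbb Z^k=\Lambda_k\supset\dots\supset\Lambda_0=\{\mathbf 0\}$. Stage $j$ starts with a basis of the rank-$j$ lattice $\Lambda_j$ whose vectors have length at most $R_j$. The first stage, $j=k$, uses the standard basis.

*One stage.* Project $\mathbf v$ onto the span of $\Lambda_j$, and fail if the result is zero. This cannot happen for an $N$-free vector, because $R_j\le N^2$. Otherwise, scale the projection to a vector $\mathbf e$ with $\|\mathbf e\|_\infty=1$. For $t=0,1,\dots$, define
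$$\mathbf a_t=\lfloor2^t\mathbf e\rfloor,\qquad \|\mathbf w\|_t=\sqrt{\|\mathbf w\|^2+(\mathbf a_t\cdot\mathbf w)^2},$$
where the floor is taken coordinatewise. We have $\mathbf a_0\in\{-1,0,1\}^k$ and $\mathbf a_{t+1}-2\mathbf a_t\in\{0,1\}^k$. Thus comparisons suffice to compute these vectors. Since $3+\sqrt k\le4k$, we also have
$$\|\mathbf w\|_0\le4k\|\mathbf w\|,\qquad\|\mathbf w\|_{t+1}\le4k\|\mathbf w\|_t. \tag{2}$$

For each $t$, reduce $\Lambda_j$ in the norm $\|\cdot\|_t$ by applying LLL to the integer lattice $\{(\mathbf w,\mathbf a_t\cdot\mathbf w):\mathbf w\in\Lambda_j\}$. Let $\eta_t$ be the length of the last Gram–Schmidt vector, and stop at the first $t$ with $\eta_t\ge8kN$. Let $\mathbf b_j$ be the last vector of that reduced basis of $\Lambda_j$, and let the other vectors generate $\Lambda_{j-1}$.

*Termination.* Suppose the stage does not stop at $t$. By (L1), all reduced basis vectors have $\|\cdot\|_t$-length at most $\Gamma N$. The determinant of the embedded lattice is then at most $N^{2k}$.

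Let $\Pi$ be the projection onto the span of $\Lambda_j$. The same determinant equals
$$\det(\Lambda_j)\sqrt{1+\|\Pi\mathbf a_t\|^2}\;\ge\;2^t-\sqrt k.$$
Here we used $\det\Lambda_j\ge1$, $\Pi\mathbf e=\mathbf e$, $\|\mathbf e\|\ge1$, and $\|\mathbf a_t-2^t\mathbf e\|\le\sqrt k$. Hence the stage stops at some $t=\mathcal{O}(k\log N)$.

All stages together make $\mathcal{O}(k^2\log N)$ calls to LLL, on integers of $\mathcal{O}(k\log N)$ bits. Since $k\le\log N$, the time bound follows.

*Lengths.* At the final $t$, the lattice $\Lambda_j$ has a basis of $\|\cdot\|_t$-length at most $4kR_j$. This follows from (2), applied to the starting basis if $t=0$ and to the previous reduced basis otherwise. By (L2), the final reduced basis has Euclidean lengths at most
$$2^{k/2}\cdot4kR_j\le\Gamma R_j=R_{j-1}.$$
This proves property 1 and supplies the starting basis for the next stage. Since $\Lambda_j=\Lambda_{j-1}\oplus\mathbb Z\mathbf b_j$, the vectors $\mathbf b_1,\dots,\mathbf b_j$ form a basis of $\Lambda_j$. Property 2 holds because stage $j$ did not fail.

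*Property 3.* If $\mathbf w\in V_j$ and $\mathbf v\cdot\mathbf w=0$, then $\mathbf e\cdot\mathbf w=0$. Therefore $|\mathbf a_t\cdot\mathbf w|\le\sqrt k\|\mathbf w\|$, and $\|\mathbf w\|_t\le2k\|\mathbf w\|$. The $\|\cdot\|_t$-distance from $\mathbf w$ to $V_{j-1}$ is $|c_j|\eta_t$. It follows that $8kN|c_j|\le2k\|\mathbf w\|$. ∎

We now use this basis to prove Lemma 3.4.

*Proof of Lemma 3.4.* Run Lemma A.1, and report failure if it does. Let $\mathbf b_j^*$ be the Euclidean Gram–Schmidt vectors of the basis, and put
$$\ell_j=\|\mathbf b_j^*\|,\qquad\xi_j(\mathbf w)=\frac{\mathbf w\cdot\mathbf b_j^*}{\ell_j^2},\qquad\lambda_j=\frac{\xi_j(\mathbf u_j)}{\|\mathbf u_j\|^2}.$$
On $V_j$, the functional $\xi_j$ gives the coefficient of $\mathbf b_j$.

For any $\mathbf w\in\mathbb R^k$, project $\mathbf w$ onto $V_j$ and then remove the component along $\mathbf u_j$. The result lies in $V_j$, is orthogonal to $\mathbf v$, and has length at most $\|\mathbf w\|$. Applying property 3 to it gives
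$$\big|\xi_j(\mathbf w)-\lambda_j\,(\mathbf u_j\cdot\mathbf w)\big|\le\frac{\|\mathbf w\|}{4N}. \tag{3}$$

*Digit budget.* Define $s_j=2+\lceil\log_N\max(1,1/\ell_j)\rceil$. The $\mathbf b_j$ form a basis of $\mathbb Z^k$, so $\prod_j\ell_j=1$. Also, $\ell_j\le N^2$. Consequently,
$$\sum_j\log_N\max(1,1/\ell_j)=\sum_j\log_N\max(1,\ell_j)\le2k,\qquad\text{so}\qquad\sum_js_j\le5k. \tag{4}$$

For each $j$ and each $0\le r<s_j$, training computes an integer vector
$$\mathbf g_{j,r}\in N^r\mathbf b_j+\Lambda_{j-1}\quad\text{with}\quad|\xi_i(\mathbf g_{j,r})|\le\tfrac12\ \text{ for all }i<j. \tag{5}$$
To do so, subtract from $N^r\mathbf b_j$ suitable integer multiples of $\mathbf b_{j-1},\dots,\mathbf b_1$, in that order. The $s_j$ and $\mathbf g_{j,r}$ are obtained by rational arithmetic on numbers of polynomial bit length. The vectors are then stored in real registers, which completes training.

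*Decoding.* Let $y=\mathbf v\cdot\mathbf W$. The decoder keeps an integer vector $\mathbf T$ in real registers, starting from $\mathbf 0$. It processes $j=k,\dots,1$, with the invariant that $\mathbf W-\mathbf T\in\Lambda_j$ before step $j$.

Under this invariant, $d=\xi_j(\mathbf W-\mathbf T)$ is an integer. Moreover, $\mathbf u_j\cdot(\mathbf W-\mathbf T)=\mathbf v\cdot(\mathbf W-\mathbf T)$, so $\mathbf u_j\cdot\mathbf W=y-(\mathbf v-\mathbf u_j)\cdot\mathbf T$. By (3), the computable number
$$\tilde d=\lambda_j\big(y-(\mathbf v-\mathbf u_j)\cdot\mathbf T\big)-\xi_j(\mathbf T)$$
is within $1/4$ of $d$.

The decoder tests the sign of $\tilde d$ and reads $|d|=\lfloor|\tilde d|+1/2\rfloor$. It thereby writes $d=\sum_{r<s_j}d_rN^r$ with integers $|d_r|<N$. It then adds $\sum_rd_r\mathbf g_{j,r}$ to $\mathbf T$. The added vector lies in $d\,\mathbf b_j+\Lambda_{j-1}$, so the invariant is preserved.

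We must check that $s_j$ digits suffice. Before step $j$, the vector $\mathbf T$ is a combination of at most $5k$ vectors $\mathbf g_{i,r}$ with $i>j$, and each coefficient is below $N$ in absolute value. By (5),
$$|d|\le|\xi_j(\mathbf W)|+|\xi_j(\mathbf T)|\le\frac N{\ell_j}+\frac{5kN}2\le\frac{N^{s_j}}2,$$
where the last inequality uses $N\ge5k+2$.

After step $1$, we have $\mathbf T=\mathbf W$, and the decoder reads its $k$ entries. By (4), at most $6k$ base-$N$ digits are read in all, at a cost of $\mathcal{O}(k\log_MN)$ $M$-steps. The remaining work consists of $\mathcal{O}(k)$ operations on vectors of length $k$. ∎

### A.2 Proof of Lemma 3.5

*Proof.* Let $Q$ be the least power of two that is at least $4k^2+\log^2m$, and put
$$P=\lceil m/Q\rceil,\qquad N=M^{2Q+1},\qquad\mu_0=32kQ.$$
Then $N\ge2^{8k^2}$ and $\log N=(2k\log m)^{\mathcal{O}(1)}$.

*Preparation.* Draw $z$ as in Lemma 3.3 and train a decoder for $\mathbf v$. Decode $\sum_i\varphi(x_i)$ to obtain the multiplicity $m_j$ of each value $p_j$. Renumber the values so that $m_1\ge\dots\ge m_k$. Then train a decoder for $(v_1,\dots,v_h)$ for each $h$ in the sequence
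$$k,\ \lfloor k/2\rfloor,\ \lfloor k/4\rfloor,\ \dots,\ 1.$$
If any training fails, start again. By Lemma 3.3, the expected number of attempts is at most two.

Arrange the keys in $P$ rows of length at most $Q$. Write $x_{r,q}$ for the key in row $r\in\{0,\dots,P-1\}$ and column $q\in\{0,\dots,Q-1\}$. Tabulate $M^0,\dots,M^{2Q}$. For each row, maintain one real number
$$\rho_r=\sum_{q:\ x_{r,q}\text{ unlabeled}}M^q\varphi(x_{r,q}).$$
Also maintain the number of unlabeled keys of each value. Labeling a key changes one $\rho_r$ and one counter, at constant cost. The preparation takes $\mathcal{O}(m+(k\log m)^{\mathcal{O}(1)})$ expected $M$-steps.

*Phases and rounds.* There is one phase for each $h$ in the sequence above. When it starts, every unlabeled key has a value among $p_1,\dots,p_h$. The *targets* of the phase are the values $p_j$ with $\lfloor h/2\rfloor<j\le h$. The phase repeats the following round until all keys with target values are labeled.

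Let $\mu$ be the largest number of unlabeled keys of any one target. Let $G$ be the least power of two with $GQ\ge4\max(\mu,\mu_0)$. Give each row $r$ a group $\gamma_r\in\{1,\dots,G\}$ and a shift $\tau_r\in\{0,\dots,Q-1\}$, all uniform and independent. We say that $x_{r,q}$ occupies the *cell* $(\gamma_r,q+\tau_r)$. For each group $\gamma$, compute
$$y_\gamma=\sum_{r:\ \gamma_r=\gamma}(P+r)\,M^{\tau_r}\rho_r.$$

By (1), we have $y_\gamma=\sum_{j\le h}v_jW_{\gamma,j}$, where
$$W_{\gamma,j}=\sum_{c=0}^{2Q-1}D_{\gamma,j,c}\,M^c$$
and $D_{\gamma,j,c}$ is the sum of $P+r$ over the unlabeled keys of value $p_j$ in cell $(\gamma,c)$.

A cell receives at most one key from each row, so $D_{\gamma,j,c}<2P^2<M$. These numbers are therefore exactly the base-$M$ digits of $W_{\gamma,j}$. The vector $(W_{\gamma,j})_{j\le h}$ has length below $kM^{2Q}\le N$, so the decoder returns all of these digits.

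A digit lies in $[P,2P)$ exactly when one key contributes to it. That key has $r=D_{\gamma,j,c}-P$ and $q=c-\tau_r$. The round labels every key of a target value that is found in this way. All labels are correct.

Since $h\le Q$ and $GQ\le8\max(\mu,\mu_0)$, Lemma 3.4 bounds the number of $M$-steps in a round by
$$\mathcal{O}\big(P+G(h^2+hQ)\big)=\mathcal{O}(P+h\mu+k\mu_0). \tag{6}$$

*Progress in a round.* Two keys in the same row never share a cell. Two keys in different rows share one with probability at most $1/(GQ)$. Hence a key of a target value remains unlabeled with probability at most $\mu/(GQ)\le1/4$.

Suppose $\mu\ge\mu_0$. Fix a target, and let $X$ be the number of its keys that remain unlabeled, so that $\mathbb E X\le\mu/4$. Let $a_r\le Q$ be the number of its unlabeled keys in row $r$ before the round.

Once the other rows are placed, adding row $r$ increases the number of non-isolated keys of this target by between $0$ and $2a_r$. Changing $(\gamma_r,\tau_r)$ thus changes $X$ by at most $c_r=2a_r$, and $\sum_rc_r^2\le4Q\mu$. The bounded differences inequality (McDiarmid, 1989) states that $\Pr[X\ge\mathbb EX+t]\le\exp(-2t^2/\sum_rc_r^2)$. It gives
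$$\Pr[X\ge\mu/2]\le\exp\!\Big(-\frac{\mu}{32Q}\Big)\le e^{-k}.$$
As $ke^{-k}<1/2$, a union bound over the targets shows that the round at least halves $\mu$ with probability at least $1/2$.

*Cost of a phase.* The number $\mu$ starts at $m_{\lfloor h/2\rfloor+1}$ and never increases. While $\mu\ge\mu_0$, each halving takes at most two rounds in expectation. There are thus $\mathcal{O}(\log m)$ such rounds in expectation, and the expected sum of $\mu$ over them is at most $4m_{\lfloor h/2\rfloor+1}$.

Once $\mu<\mu_0$, the expected number of target keys left after $t$ more rounds is at most $m4^{-t}$. This adds $\mathcal{O}(\log m)$ rounds in expectation. By (6), the expected cost of the phase is
$$\mathcal{O}\big(h\,m_{\lfloor h/2\rfloor+1}+(P+k\mu_0)\log m\big). \tag{7}$$

*Summing over phases.* There are $\mathcal{O}(\log m)$ phases, and $Q\ge\log^2m$. The second terms in (7) therefore sum to $\mathcal{O}(m+k^2Q\log^2m)$.

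For the first terms, put $h'=\lfloor h/2\rfloor$. If $h'\ge1$, the next phase has $\lceil h'/2\rceil\ge h/6$ targets, each of multiplicity at least $m_{h'+1}$. Thus $h\,m_{h'+1}$ is at most six times the number of keys labeled in the next phase. The last phase has $h=1$ and contributes $m_1\le m$. The first terms therefore sum to at most $7m$, which proves the lemma. ∎

### A.3 Proof of Theorem 3.7

We use the following bound of Ben-Or (1983). The inputs in $\mathbb R^n$ that follow a fixed path of $t$ arithmetic operations and sign tests form a set with at most $2^{\mathcal{O}(n+t)}$ connected components.

*Proof.* Let $T$ be the largest expected time over the arrays in $\{1,\dots,K\}^n$. Writing the output requires $T\ge n$. By Markov's inequality and averaging, we can fix the random bits so that at least $K^n/2$ of these arrays finish within $2T$ steps.

Consider the following decision procedure on $\mathbb R^n$. Run the algorithm with these bits for $2T$ steps. Accept if it has finished and all output values lie in $\{1,\dots,K\}$. The output is sorted, so this test takes $\mathcal{O}(n+K)=\mathcal{O}(T)$ operations. Because the algorithm never errs, the accepted set is a subset of $\{1,\dots,K\}^n$, and it has at least $K^n/2$ points.

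The procedure has at most $\beta^{\mathcal{O}(T)}$ computation paths. Along one path, each outcome of a bin operation amounts to two inequalities. The inputs on an accepting path form a finite set, so Ben-Or's bound limits their number to $2^{\mathcal{O}(T)}$. Therefore $K^n/2\le\beta^{\mathcal{O}(T)}$. Together with $T\ge n$, this proves the theorem. ∎
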